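\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NIE}{\mathrm{NIE}}
\newcommand{\NDE}{\mathrm{NDE}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sd}{\mathrm{sd}}

\title{Causal mediation analysis when only the mediator index overlaps:\\ Sharp statistical and computational limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a treatment shifts many mediators, the mediator distributions in the two arms barely overlap and their density ratio becomes unusable. A recent remedy assumes that the outcome depends on a sparse single index and reweights that index alone. We determine what this assumption can deliver for Gaussian mediators. Let $s$ be the sparsity of the index and $D$ the Mahalanobis distance between the arms. With unlimited computation, natural effects are estimable at the rate $\sqrt{s\log p/n}$ however large $D$ is. For statistical query algorithms with polynomially many queries, the minimax risk is governed instead by $L=\min(s,D^2)$. It is $n^{-1/(b+1)+o(1)}$ when $L=(\log n)^b$ with $b\ge1$. When $L$ is a power of $n$ it does not tend to zero, and its limit is exactly the error of an optimal quadrature rule. The lower bounds also hold for $U$-statistics of growing order. A polynomial-time estimator attains them without estimating the link or recovering the support, and it needs no knowledge of the mediator law when $s\le D^2$. When $L$ is polynomially larger than $\sqrt n$, the optimal estimator is a multiple of the classical product of coefficients, although the link is nonlinear.
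\end{abstract}

\section{Introduction}

Mediation analysis divides the effect of an exposure into a part transmitted by intermediate variables and a remainder \citep{baron1986,robins1992,pearl2001}. In imaging and omics studies the intermediate variables are numerous, and interest often centers on the natural indirect effect (NIE) through all of them together. Semiparametric estimators of this effect weight by the ratio of the mediator densities in the two arms \citep{tchetgen2012}. If the exposure moves many mediators by a small amount each, the variance of this ratio is exponentially large. \citet{damour2021} described the same loss of overlap for high-dimensional confounders.

A common response is to weight only by the features that predict the outcome. This idea underlies prognostic scores \citep{hansen2008}, outcome-adaptive selection \citep{shortreed2017} and deconfounding scores \citep{damourfranks2021}. \citet{zhao2026} developed it for mediation. They model the outcome through a sparse index $\theta^\top M$ with an unknown link, and they replace the full density ratio by the ratio for the index. In their simulations the index ratio remains stable in designs where the full ratio fails. Their inference theory keeps the number of active mediators fixed, and it assumes that screening finds these mediators and that a nonconvex fit reaches the right solution. The question behind their proposal therefore remains open: if the index has to be learned, can overlap of the index replace overlap of the whole mediator vector?

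Existing work does not answer this question. Inference on aggregate indirect effects has been developed under linear outcome models \citep{zhou2020,lahiry2026}. Debiased inference in single-index models targets the coefficients and relies on a linear signal or a good initial fit \citep{eftekhari2021,cui2025}. The closest results concern recovery of the index. The sample size needed by efficient algorithms depends on the first Hermite degree $k$ at which the index is visible \citep{dudeja2018,damian2024}, and \citet{chen2026} obtained the threshold $s^k$ for a sufficiently sparse index. Natural effects differ in two respects. They are scalars, so they may be estimable when the index is not. Moreover, the indirect effect vanishes unless the exposure shifts the index, so the observed mediator shift always carries information about any index that matters.

We answer the question for Gaussian mediators, which is the working model of \citet{zhao2026}. There are three results. First, with unlimited computation, overlap of sparse indices suffices, and we find the minimax rate. Second, we construct a polynomial-time estimator. It writes the NIE as the increment of a smooth curve, estimates derivatives of the curve at its two ends, and applies a quadrature rule. Third, we prove that no statistical query algorithm with polynomially many queries, and no $U$-statistic of moderate order, improves on this estimator. The bounds agree in the leading constant when $L=\min(s,D^2)$ is a power of $n$, apart from the jump points of the limit, and in the exponent when $L$ is smaller. They show that overlap of the full vector, although statistically unnecessary, is needed for computation unless the index is extremely sparse.

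Several tools are borrowed. The passage from pairwise correlations to query and low-degree bounds follows \citet{feldman2017planted} and \citet{brennan2021}. Duality between approximation and moment matching was used for query lower bounds by \citet{diakonikolas2021}. Optimality of a linear rule is Smolyak's lemma \citep{bakhvalov1971,donoho1994}. Our moment identities extend that of \citet{brillinger1982}, and the use of one anchor coordinate comes from sparse phase retrieval \citep{wu2021}.

Section~\ref{sec:setup} gives the model. Section~\ref{sec:eff} treats unrestricted estimators and defines the computational benchmarks. Section~\ref{sec:est} describes the estimator, Section~\ref{sec:asym} states the main results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Causal definitions, assumptions, and identification}
\label{sec:setup}

We observe $n$ independent copies of $\cO=(X,M,Y)$. The treatment $X\in\{0,1\}$ is randomized with probability $1/2$, the mediator vector $M$ lies in $\R^p$, and $Y$ is a real outcome. In potential outcome notation,
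\[
\NIE=\E\{Y(1,M(1))-Y(1,M(0))\},\qquad \NDE=\E\{Y(1,M(0))-Y(0,M(0))\}.
\]
We maintain consistency, sequential ignorability and cross-world independence, as in \citet{zhao2026}. Write $\E_x$ for expectation given $X=x$. The mediation formula is then
\begin{equation}
\NIE=\E_1\{\E(Y\mid X=1,M)\}-\E_0\{\E(Y\mid X=1,M)\}.
\label{eq:g}
\end{equation}
The total effect is estimable at the rate $n^{-1/2}$, and it is zero in all our lower bound constructions. Every risk bound below therefore holds for the NDE as well.

\subsection{The Single-Index Model}

Fix constants $A>0$, $B\ge4$, $\kappa\ge1$ and an integer $\ell\ge1$. Let
\[
\cF=\{f\in C^\ell(\R):\ \|f^{(j)}\|_\infty\le1\text{ for }0\le j\le\ell\}.
\]

\begin{assumption}[Gaussian mediators]\label{a:gauss}
$M\mid X=x\sim\mathcal N(\mu_x,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Write $\alpha=\mu_1-\mu_0$ and $\sigma_j^2=\Sigma_{jj}$.
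\end{assumption}

\begin{assumption}[Sparse index sufficiency]\label{a:index}
$\E(Y\mid X,M)=\gamma_0+\gamma X+f(\theta^\top M)$ and $\E(Y^2\mid X,M)\le B^2$. Here $f\in\cF$, the vector $\theta$ has at most $s$ nonzero entries, and $\theta^\top\Sigma\theta=1$.
\end{assumption}

\begin{assumption}[Index overlap]\label{a:overlap}
$\alpha_S^\top\Sigma_{SS}^{-1}\alpha_S\le A^2$ for every set $S$ of at most $s$ mediators.
\end{assumption}

Assumption~\ref{a:overlap} says that the density ratio of every $s$-sparse index, whether true or fitted, has second moment at most $e^{A^2}$. It implies $|\theta^\top\alpha|\le A$, and $\|\alpha_S\|_2^2\le\kappa A^2$ for $|S|\le s$. The full ratio has second moment $\exp(\alpha^\top\Sigma^{-1}\alpha)$. Let $\cP(D)$ be the set of laws satisfying Assumptions~\ref{a:gauss}--\ref{a:overlap} and $\alpha^\top\Sigma^{-1}\alpha\le D^2$. The class $\cP(\infty)$ omits the last restriction. We call $(\mu_0,\mu_1,\Sigma)$ the mediator law.

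\begin{assumption}[Growth]\label{a:growth}
For a fixed $c_0\in(0,1)$, the sequences $s$, $p$ and $D\ge A$ satisfy
\[
s\le n^{1-c_0},\qquad sD^2/A^2\le p\le n^{1/c_0},\qquad \max(s,D^2)\ge n^{c_0}.
\]
\end{assumption}

This assumption is in force throughout. Index overlap implies $\alpha^\top\Sigma^{-1}\alpha\le\kappa^2A^2\lceil p/s\rceil$, so up to a constant the lower limit on $p$ only excludes values of $D$ that cannot occur. The letters $c$ and $C$ denote positive constants that may depend on $(A,B,\kappa,\ell,c_0)$. These five quantities, together with $s$ and $D$, are treated as known. All statements are for sufficiently large $n$.

\paragraph{Baseline covariates.}
Suppose that covariates $Z$, independent of the treatment and the mediator errors, add $g_1(Z)$ to the mediators and $g_2(Z)$ to the outcome mean. If $g_1$ is known, then $(X,M-g_1(Z),Y)$ follows the model above with the same NIE and with link $v\mapsto\E f(v+\theta^\top g_1(Z))\in\cF$. We omit covariates from now on.

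\subsection{Identification through a Response Curve}

Let $W$ denote a standard normal variable and let $a=\theta^\top\alpha$. Define
\[
F(t)=\E f(\theta^\top\mu_0+ta+W),\qquad 0\le t\le1.
\]
This is the mean mediator contribution when a fraction $t$ of the mediator shift is applied. By \eqref{eq:g}, $\NIE=F(1)-F(0)$. Let $\He_k$ be the monic Hermite polynomial, so that $\E\He_k(W)^2=k!$. Differentiation of the normal density gives
\begin{equation}
F^{(k)}(t)=a^k\,\E\{f(\theta^\top\mu_0+ta+W)\He_k(W)\},\qquad |F^{(k)}(t)|\le A^k\sqrt{k!}.
\label{eq:deriv}
\end{equation}
For $x\in\{0,1\}$ and $k\ge1$, let $\lambda_{xk}$ be the expectation in \eqref{eq:deriv} at $t=x$. The \emph{endpoint derivatives} are
\[
T_{xk}=F^{(k)}(x)=a^k\lambda_{xk}.
\]
The first of them is familiar. The population regression of $Y$ on $M$ in arm $x$ has slope $\lambda_{x1}\theta$, so $T_{x1}$ is the sum of coefficient products in that arm.

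\section{Statistical and Computational Efficiency Theory}
\label{sec:eff}

The \emph{risk} of an estimator over a class of laws is its largest root mean squared error for the NIE. Since $|\NIE|\le2$, the estimators that we construct are clipped to $[-2,2]$.

\subsection{Unrestricted Estimators}

\begin{theorem}[Statistical rate]\label{thm:stat}
There is an estimator, using no knowledge of the mediator law, whose risk over $\cP(\infty)$ is at most $C\sqrt{s\log p/n}$. If $D^2\ge n^{c_0}$, every estimator has risk at least $c\sqrt{s\log p/n}$ over $\cP(D)$, even when the mediator law is given.
\end{theorem}

Thus overlap of the full vector is not needed for consistency, and the rate is $n^{-1/2+o(1)}$ whenever $s=n^{o(1)}$. The estimator in the proof searches over all supports.

\subsection{Two Classes of Procedures}

We use the two standard frameworks for computational lower bounds. In both, the procedure is given the mediator law.

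\begin{definition}[Query algorithm]
A query algorithm chooses square-integrable functions $q(\cO)$ one at a time, adaptively and possibly at random. For each $q$ it receives an answer within $\sd_P(q)/\sqrt n$ of $\E_Pq$. Such an answer is called admissible. Computation between queries is unrestricted. Guarantees must hold for all admissible answers.
\end{definition}

This is the statistical query model \citep{kearns1998,feldman2017planted}, with the accuracy of a sample mean \citep{feldman2017range}. It describes methods that use the data through approximate averages, such as marginal screening, moment methods and gradient methods for penalized losses.

\begin{definition}[Statistic of order $d$]
A statistic has order $d$ if it is a sum of square-integrable functions, each involving at most $d$ observations.
\end{definition}

This class contains all $U$-statistics of order $d$, with arbitrary kernels. It also contains all polynomials of degree $d$ in the data, which are the subject of the low-degree framework \citep{kunisky2019}.

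\subsection{The Quadrature Constant}

For $f\in\cF$, put $F_f(t)=\E f(tA+W)$ and $N(f)=F_f(1)-F_f(0)$. For $J\ge1$ define
\begin{equation}
\omega_J=\sup\bigl\{N(f):\ f\in\cF,\ \ F_f^{(k)}(0)=F_f^{(k)}(1)=0\text{ for }1\le k\le J\bigr\}.
\label{eq:omega}
\end{equation}
This is the largest indirect effect that leaves no trace in the first $J$ endpoint derivatives. It depends only on $(J,A,\ell)$.

\begin{proposition}[Quadrature]\label{prop:quad}
The following hold for every $J\ge1$ and every law in $\cP(\infty)$.
\begin{enumerate}
\item[(i)] There are weights $c^*_{xk}$, depending only on $(J,A,\ell)$, such that
\[
\Bigl|\NIE-\sum_{x=0}^1\sum_{k=1}^Jc^*_{xk}T_{xk}\Bigr|\le\omega_J .
\]
\item[(ii)] With the two-point Hermite weights $c^{\mathrm H}_{xk}=(-1)^{x(k-1)}\binom Jk(2J-k)!/(2J)!$, the error is at most $A^{2J+1}/\sqrt{(2J+1)!}$. These weights satisfy $|c^{\mathrm H}_{xk}|\le1/k!$.
\item[(iii)] $\omega_J=\exp\{-J\log J+O(J)\}$. In particular $\omega_J>0$.
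\end{enumerate}
\end{proposition}

\section{Estimation}
\label{sec:est}

Fix an order $J\le\log n$. The estimator has three stages: (1) estimation of the mediator law and of Hermite moments, (2) estimation of endpoint derivatives, and (3) quadrature. Stages 1 and 2 are carried out for each arm $x$, and we suppress $x$ in the moments.

\subsection{Stage 1: Mediator Law and Hermite Moments}

Let $G_j=(M_j-\mu_{xj})/\sigma_j$, and let $\varrho_j=(\Sigma\theta)_j/\sigma_j$ be the within-arm correlation of $M_j$ with the index. Define
\[
h_{kj}=\E_x\{Y\He_k(G_j)\},\qquad b_{kj}=\E_x\{(M-\mu_x)Y\He_{k-1}(G_j)\}\in\R^p .
\]
Let $e_j$ be the $j$th coordinate vector. Appendix~\ref{app:deriv} shows that, for $k\ge1$,
\begin{equation}
h_{kj}=\lambda_{xk}\varrho_j^k,\qquad b_{kj}=\Sigma u_{kj},\qquad
u_{kj}=\lambda_{xk}\varrho_j^{k-1}\theta+(k-1)h_{k-2,j}\,e_j/\sigma_j .
\label{eq:stein}
\end{equation}
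Terms with the factor $k-1$ are absent when $k=1$. The vector $u_{kj}$ has at most $s+1$ nonzero entries. Put
\[
z_{kj}=\alpha^\top u_{kj}-(k-1)h_{k-2,j}\,\alpha_j/\sigma_j=\lambda_{xk}\varrho_j^{k-1}a .
\]
Then $T_{xk}=h_{kj}(z_{kj}/h_{kj})^k$ whenever $h_{kj}\ne0$. A derivative of any order can thus be obtained from one mediator and one sparse linear system.

Split the sample in half. From the first half compute the arm means $\hat\mu_x$, their difference $\hat\alpha$, and the pooled within-arm sample covariance $\hat\Sigma$, with diagonal entries $\hat\sigma_j^2$. On the second half, replace $\mu_x$ by $\hat\mu_x$ and $G_j$ by $\hat G_j=(M_j-\hat\mu_{xj})/\hat\sigma_j$. Estimate $h_{kj}$ and each coordinate of $b_{kj}$ by the median of $\lceil C_1\log n\rceil$ block means. Set $\tau_k=C_2^k\sqrt{k!\log n/n}$. Here $C_1$ and $C_2$ are sufficiently large constants.

\subsection{Stage 2: Endpoint Derivatives}

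\paragraph{Sparse version.}
For each $k\le J$, choose the mediator $j$ that maximizes $|\hat h_{kj}|$. Solve the linear program of \citet{candes2007},
\[
\hat u\in\arg\min\{\|u\|_1:\ \|\hat b_{kj}-\hat\Sigma u\|_\infty\le\tau_k\},
\]
with $\hat u=0$ if it is infeasible. Put $\hat z=\hat\alpha^\top\hat u-(k-1)\hat h_{k-2,j}\hat\alpha_j/\hat\sigma_j$. For $k=1$ set $\hat T_{x1}=\hat z$. For $k\ge2$ set
\[
\hat T_{xk}=\hat h_{kj}\,(\hat z/\hat h_{kj})^k\quad\text{if }|\hat h_{kj}|>4\tau_k,\qquad \hat T_{xk}=0\quad\text{otherwise}.
\]
This version does not require the mediator law.

\paragraph{Full version.}
Suppose that the mediator law is given, and let $D_0^2=\alpha^\top\Sigma^{-1}\alpha$. In arm $x$, the variable $U=\alpha^\top\Sigma^{-1}(M-\mu_x)/D_0$ is standard normal and has correlation $a/D_0$ with the index. Hence $T_{xk}=D_0^k\,\E_x\{Y\He_k(U)\}$. Let $\hat T_{xk}$ be the corresponding median of block means, or zero if $D_0=0$. This version uses the first $J$ terms of the Hermite expansion of the full density ratio.

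\subsection{Stage 3: Causal Effect Estimators}

The \emph{quadrature estimator} is
\[
\widehat\NIE=\sum_{x=0}^1\sum_{k=1}^Jc_{xk}\hat T_{xk},
\]
with weights from Proposition~\ref{prop:quad}. The NDE is estimated by subtracting it from the difference of the arm means of $Y$. The computation consists of polynomially many averages and at most $2J$ linear programs. If the mediator law is given, it can replace its estimate, and either version is then a query algorithm with $O(pJ)$ queries.

\section{Asymptotic Theory}
\label{sec:asym}

\begin{proposition}[Error of the endpoint derivatives]\label{prop:deriv}
With probability at least $1-C/n$, for both arms and all $k\le\log n$,
\[
|\hat T_{xk}-T_{xk}|\le C^k\sqrt{\frac{k!\log n}{n}}\times
\begin{cases}s^{k/2}&\text{for the sparse version, on }\cP(\infty),\\ D^k&\text{for the full version, on }\cP(D).\end{cases}
\]
The query implementations satisfy the same bounds for all admissible answers.
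\end{proposition}

We use the sparse version if $s\le D^2$ and the full version otherwise. Define
\[
L=\min(s,D^2),\qquad K=\max\{k\ge1:(kL)^k\le n\}.
\]
If $L=n^{\nu+o(1)}$ and $1/\nu$ is not an integer, then $K=\lfloor1/\nu\rfloor$ for large $n$. If $L=n^{o(1)}$, then $K\to\infty$.

\begin{theorem}[Polynomial-time upper bound]\label{thm:upper}
The risk of the quadrature estimator over $\cP(D)$ satisfies the following bounds.
\begin{enumerate}
\item[(i)] Let $L=n^{\nu+o(1)}$, where $0<\nu<1$ and $1/\nu$ is not an integer. With $J=K$ and weights $c^*$, the risk is at most $\omega_{\lfloor1/\nu\rfloor}+o(1)$.
\item[(ii)] Let $\log n\le L=n^{o(1)}$. With $J=K-1$ and weights $c^{\mathrm H}$, the risk is at most $\exp\{-K\log K+O(K)\}$.
\end{enumerate}
The bounds also hold for the query implementation. If $s\le D^2$, they hold over $\cP(\infty)$ with the mediator law unknown.
\end{theorem}

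\begin{theorem}[Matching lower bound]\label{thm:lower}
In each of the following cases there is $c>0$ such that the stated bound holds for every query algorithm with at most $n^{s^c}$ queries, and for every statistic of order at most $s^c$.
\begin{enumerate}
\item[(i)] Let $L=n^{\nu+o(1)}$ with $0<\nu<1$. The risk over $\cP(D)$ is at least $\omega_{\lfloor1/\nu\rfloor}-o(1)$.
\item[(ii)] Let $\log n\le L=n^{o(1)}$ and fix $\epsilon>0$. The risk over $\cP(D)$ is at least $\exp\{-(1+\epsilon)K\log K\}$.
\end{enumerate}
\end{theorem}

Since $s\to\infty$, the number of queries allowed exceeds every polynomial in $n$ and $p$. The least favorable laws are simple. The mediators are independent, about $sD^2/A^2$ of them are shifted by the same small amount, and $s$ of those enter the index with equal positive weights.

\begin{corollary}[Thresholds]\label{cor:phase}
Among query algorithms with polynomially many queries, over $\cP(D)$:
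\begin{enumerate}
\item[(i)] risk tending to zero is attainable if and only if $L=n^{o(1)}$;
\item[(ii)] if $L=(\log n)^{b+o(1)}$ with $b>1$, the optimal risk is $n^{-1/(b+1)+o(1)}$;
\item[(iii)] risk at most $n^{-1/2+o(1)}$ is attainable if and only if $L\le(\log n)^{1+o(1)}$.
\end{enumerate}
\end{corollary}

For example, let $s\approx(\log n)^9$ and let $D$ be a power of $n$. The statistical rate is then $n^{-1/2+o(1)}$, whereas the optimal rate for these algorithms is $n^{-1/10+o(1)}$.

\begin{corollary}[Optimality of the product of coefficients]\label{cor:bk}
Let $L=n^{\nu+o(1)}$ with $1/2<\nu<1$. Let $\hat\beta$ be the average over the two arms of the sparse linear regression slope $\hat u$ obtained in Stage~2 with $k=1$. For a constant $c^*$ depending only on $(A,\ell)$, the estimator $c^*\hat\alpha^\top\hat\beta$ has risk at most $\omega_1+o(1)$. It thus attains the bound in Theorem~\ref{thm:lower}(i), without knowledge of the mediator law.
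\end{corollary}

The last corollary concerns inference and selection. Appendix~\ref{app:family} defines a law $Q\in\cP(D)$ under which $Y$ is independent of $(X,M)$. It also defines laws $P_{S,f}\in\cP(D)$ with link $f$ and with equal index weights on a set $S$.

\begin{corollary}[Intervals and screening]\label{cor:ci}
In the setting of Theorem~\ref{thm:upper}(i), consider query algorithms with polynomially many queries.
\begin{enumerate}
\item[(i)] An interval $\widehat\NIE\pm\{\omega_K+o(1)\}$ has coverage tending to one uniformly over $\cP(D)$. Conversely, suppose that an algorithm has coverage $1-\zeta$ over $\cP(D)$. When it receives exact answers under $Q$, its interval has length at least $2\omega_K-o(1)$ with probability at least $1-2\zeta-o(1)$.
\item[(ii)] There is a fixed trigonometric link $f$ with the following property. Maximum likelihood over $\{P_{S,f}\}_S$ recovers $S$ with probability tending to one. For every algorithm that selects $o(sD^2)$ mediators, the worst-case expected fraction of $S$ selected tends to zero.
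\end{enumerate}
\end{corollary}

\section{Discussion}
\label{sec:disc}

Index sufficiency removes the statistical need for overlap of the full mediator vector. For the two computational classes studied here, it does so at a nearly parametric rate only when the index has about $\log n$ mediators or fewer. Beyond that range, such procedures can use only about $K$ derivatives of the response curve at each end, and the remaining uncertainty behaves like partial identification. These results are compatible with those of \citet{zhao2026}, who fix the active dimension. They show that the screening assumption in that work becomes a real restriction when the active dimension grows, even with equal weights, independent mediators and a fixed analytic link.

The bounds are worst-case statements. If $\lambda_{x1}$ is bounded away from zero in one arm, Stage~2 with $k=1$ already estimates the index direction. The least favorable links oscillate. They nevertheless matter when no mediator appears to be associated with the outcome: by Corollary~\ref{cor:ci}(i), a valid query algorithm cannot then exclude an indirect effect smaller than $\omega_K$.

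Three limitations should be noted. First, Theorem~\ref{thm:lower} is unconditional, but it covers the two stated classes and not every polynomial-time algorithm. Second, the model restricts the conditional mean of the outcome, and the least favorable laws have a two-valued outcome. Requiring an independent additive outcome error gives a smaller model, in which the upper bounds remain valid but need not be sharp. Third, when $D^2<s$ and $K\ge2$, the optimal estimator uses the mediator law. The cost of an unknown covariance in that range is open.

\appendix
\section*{Appendix}

\section{Additional Theoretical Results and Proofs}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] If $(W,W')$ are jointly standard normal with correlation $\rho$, then $\E\{\He_k(W')\mid W\}=\rho^k\He_k(W)$. Also $\|\He_k(W)\|_{L^8}\le7^{k/2}\sqrt{k!}$ \citep{janson1997}.
\item[(F2)] From $N$ independent observations with standard deviation $\sigma$, the median of $\lceil8t\rceil\le N$ block means is within $C\sigma\sqrt{t/N}$ of the mean with probability at least $1-e^{-t}$, for $t\ge1$ \citep{lugosi2019}.
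\item[(F3)] For $N$ Gaussian observations in dimension $d$ with covariance of norm at most $\kappa$, the errors of the sample mean and covariance are at most $C\sqrt{(d+t)/N}$, in Euclidean and operator norm, with probability at least $1-Ce^{-t}$, provided $d+t\le N$ \citep{vershynin2018}.
\item[(F4)] For $N$ Gaussian observations in $\R^p$ whose covariance has eigenvalues in $[1/\kappa,\kappa]$, with probability at least $1-Ce^{-cN}$ the sample covariance satisfies $\Delta^\top\hat\Sigma\Delta\ge c\|\Delta\|_2^2-C(\log p/N)\|\Delta\|_1^2$ for all $\Delta$ \citep{raskutti2010}.
\end{enumerate}
Assumption~\ref{a:growth} gives $\log p\asymp\log n$. In the upper bounds we condition on the treatments. Outside an event of exponentially small probability, each arm has at least $n/5$ observations in each half of the sample.

\subsection{A Trigonometric Link}

In this subsection and in the lower bounds, $\lambda_{xk}=A^{-k}F_f^{(k)}(x)$. Parseval's identity gives $\sum_{k\ge1}\lambda_{xk}^2/k!\le1$ for $f\in\cF$.

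\begin{lemma}\label{lem:link}
For each $J\ge1$ there is a trigonometric sum $f_J\in\cF$ such that $N(f_J)\ge\exp(-J\log J-CJ)$, and such that, for $x\in\{0,1\}$,
\[
\lambda_{xk}=0\quad(1\le k\le J),\qquad |\lambda_{xk}|\le k!\,(C/J)^J\quad(k>J).
\]
\end{lemma}

\begin{proof}
Let $R=\max(\sqrt J,A)$ and $u_0=\sin\{A/(2R)\}$, so that $u_0\ge A/(\pi R)$. Define
\[
\Gamma(v)=\int_0^{\sin\{(v-A/2)/R\}}(u_0^2-u^2)^J\,du .
\]
This is a polynomial of degree $2J+1$ in the sine. Hence $\Gamma(v)=\sum_w a_we^{iwv}$, a finite sum with $|w|\le(2J+1)/R\le3\sqrt J$ and $\sum_w|a_w|\le(1+u_0^2)^J\le2^J$. Put
\[
f_J(v)=\delta_J\sum_wa_we^{w^2/2}e^{iwv},\qquad \delta_J=2^{-J}e^{-9J/2}(3\sqrt J)^{-\ell}.
\]
Then $f_J$ is real, $f_J\in\cF$, and $F_{f_J}(t)=\delta_J\Gamma(tA)$. Restricting the integral to $|u|\le u_0/2$ gives
\[
N(f_J)=\delta_J\int_{-u_0}^{u_0}(u_0^2-u^2)^Jdu\ge\delta_J(3/4)^Ju_0^{2J+1}\ge\exp(-J\log J-CJ).
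\]
The identity $\sin^2y-\sin^2y'=\sin(y+y')\sin(y-y')$ gives
\[
\Gamma'(v)=R^{-1}\Bigl\{\sin\frac vR\,\sin\frac{A-v}R\Bigr\}^J\cos\frac{v-A/2}R .
\]
This entire function has zeros of order $J$ at $0$ and $A$. Thus $\lambda_{xk}=\delta_J\Gamma^{(k)}(xA)=0$ for $k\le J$. On the complex circle $|v-xA|=1$, each sine is at most $e(A+1)/R$ in modulus and the cosine is at most $e$. So $|\Gamma'|\le(C/J)^J$ there, and Cauchy's estimate gives the last claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:quad}}

Let $\rho=a/A\in[-1,1]$ and $\tilde f(v)=\E f(\theta^\top\mu_0+\rho v+\sqrt{1-\rho^2}\,W)$. Then $\tilde f\in\cF$ and $F=F_{\tilde f}$. It therefore suffices to treat the curves $F_f$ with $f\in\cF$.

(i) Let $T(f)\in\R^{2J}$ collect the first $J$ endpoint derivatives of $F_f$. The maps $T$ and $N$ are linear, and $\cF$ is convex and symmetric. So $g(y)=\sup\{N(f):f\in\cF,\ T(f)=y\}$ is finite and concave on the symmetric convex set $T(\cF)$. This set contains $0$ in its relative interior, and $g(0)=\omega_J$. A supergradient $c^*$ of $g$ at $0$ satisfies $N(f)\le\omega_J+c^{*\top}T(f)$ for all $f\in\cF$. Replacing $f$ by $-f$ gives the other inequality.

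(ii) Let $\Pi(t)=t^J(t-1)^J/(2J)!$, so that $\Pi^{(2J)}=1$. Integration by parts $2J$ times gives
\[
F(1)-F(0)=\sum_{k=1}^{2J}(-1)^{k-1}\bigl[\Pi^{(2J-k)}F^{(k)}\bigr]_0^1+\int_0^1\Pi\,F^{(2J+1)}.
\]
The boundary terms vanish for $k>J$. For $k\le J$ we have $\Pi^{(2J-k)}(1)=c^{\mathrm H}_{0k}$ and $\Pi^{(2J-k)}(0)=(-1)^kc^{\mathrm H}_{0k}$, which gives the stated weights. Also $\int_0^1|\Pi|=(J!)^2/\{(2J)!(2J+1)!\}\le1/(2J+1)!$, so \eqref{eq:deriv} bounds the remainder. Finally, $J!/(J-k)!\le(2J)!/(2J-k)!$ gives $|c^{\mathrm H}_{xk}|\le1/k!$.

(iii) The upper bound follows from (ii) with $T(f)=0$ and Stirling's formula. The lower bound is Lemma~\ref{lem:link}. \qed

\subsection{Proof of Proposition~\ref{prop:deriv}}
\label{app:deriv}

For the full version, (F1) gives $T_{xk}=D_0^k\E_x\{Y\He_k(U)\}$. The variable $Y\He_k(U)$ has variance at most $B^2k!$, so (F2) proves the claim. We now treat the sparse version. Put $\delta=\sqrt{\log n/n}$, and note that $s\delta^2\to0$.

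\paragraph{The identities.}
The formula for $h_{kj}$ in \eqref{eq:stein} follows from (F1). Apply Gaussian integration by parts, $\E_x\{(M-\mu_x)g(M)\}=\Sigma\,\E_x\nabla g(M)$, to $g=\{\gamma_0+\gamma x+f(\theta^\top M)\}\He_{k-1}(G_j)$. Since $\He_{k-1}'=(k-1)\He_{k-2}$,
\[
\E_x\nabla g=\theta\,\E_x\{f'(\theta^\top M)\He_{k-1}(G_j)\}+(k-1)h_{k-2,j}\,e_j/\sigma_j .
\]
By (F1) and one more integration by parts, the expectation on the right is $\varrho_j^{k-1}\lambda_{xk}$. This proves \eqref{eq:stein}. We have $\|\theta\|_2\le\sqrt\kappa$, $|h_{k-2,j}|\le B\sqrt{(k-2)!}$ and $(k-1)\sqrt{(k-2)!}\le\sqrt{k!}$. Hence $\|u_{kj}\|_2\le C\sqrt{k!}$.

\paragraph{The good event.}
Apply (F3) to single coordinates and to the pairs $(M_l,\,u_{kj}^\top M/\|u_{kj}\|_2)$ with $u_{kj}\ne0$. A union bound over polynomially many events shows that, with probability at least $1-C/n$, for all $x,j,k$,
\[
\|\hat\mu_x-\mu_x\|_\infty+|\hat\sigma_j-\sigma_j|\le C\delta,\qquad \|(\hat\Sigma-\Sigma)u_{kj}\|_\infty\le C\sqrt{k!}\,\delta .
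\]
We may also assume the conclusion of (F4), since $\hat\Sigma$ is a scaled Wishart matrix. Condition on such a first half. For a new observation, $|\hat G_j-G_j|\le C\delta(1+|G_j|)$. Use the identity
\[
\He_k(\hat G_j)-\He_k(G_j)=\sum_{i=1}^k\binom ki\He_{k-i}(G_j)(\hat G_j-G_j)^i,
\]
together with (F1), the bound $\|(1+|W|)^i\|_{L^8}\le C^i\sqrt{i!}$, and H\"older's inequality. The difference then has $L^4$ norm at most $C^k\sqrt{k!}\,\delta$. Consequently, for $k\ge1$, each variable averaged to form $\hat h_{kj}$ or a coordinate of $\hat b_{kj}$ has bias at most $C^k\sqrt{k!}\,\delta$ and standard deviation at most $C^k\sqrt{k!}$. By (F2) and a union bound, for large $C_1$ and $C_2$, with probability at least $1-C/n$,
\begin{equation}
|\hat h_{0j}-h_{0j}|\le\tau_1,\qquad|\hat h_{kj}-h_{kj}|\le\tau_k,\qquad\|\hat b_{kj}-\hat\Sigma u_{kj}\|_\infty\le\tau_k
\label{eq:good}
\end{equation}
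for all $x$, $j$ and $1\le k\le\log n$. In the query implementation the mediator law is exact, and the queries are these variables multiplied by $2\cdot\mathbf 1(X=x)$. There \eqref{eq:good} holds for all admissible answers. The rest of the proof is deterministic.

\paragraph{The linear program.}
Let $j$ be the selected mediator and $\Delta=\hat u-u_{kj}$. By \eqref{eq:good}, $u_{kj}$ is feasible. Thus $\|\hat u\|_1\le\|u_{kj}\|_1$, which gives $\|\Delta\|_1\le2\sqrt{s+1}\|\Delta\|_2$. Also $\Delta^\top\hat\Sigma\Delta\le2\tau_k\|\Delta\|_1$. By (F4) and $s\delta^2\to0$, it follows that $\|\Delta\|_2\le C\sqrt s\,\tau_k$.

The $s$ entries of $\hat\alpha$ that are largest in magnitude have Euclidean norm at most $\sqrt\kappa A+C\sqrt s\,\delta\le C$. Every other entry is therefore at most $C/\sqrt s$ in magnitude. Hence
\[
|\hat\alpha^\top\Delta|\le C\|\Delta\|_2+C\|\Delta\|_1/\sqrt s\le C\sqrt s\,\tau_k .
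\]
Further, $|(\hat\alpha-\alpha)^\top u_{kj}|\le C\delta\|u_{kj}\|_1\le C\sqrt s\,\tau_k$, and the last term of $\hat z$ has error at most $C\tau_k$. We conclude that $|\hat z-z_{kj}|\le C\sqrt s\,\tau_k$. This proves the claim for $k=1$, where $z_{1j}=T_{x1}$.

\paragraph{The anchor.}
Let $k\ge2$, and let $j_*$ maximize $|\varrho_l|$ over $l$. Since $1=\sum_l\theta_l\sigma_l\varrho_l\le\kappa\sqrt s\,|\varrho_{j_*}|$, we have $|a/\varrho_{j_*}|\le\kappa A\sqrt s$.

If $|\hat h_{kj}|\le4\tau_k$, then $|h_{kj_*}|\le5\tau_k$. So $|T_{xk}|=|h_{kj_*}||a/\varrho_{j_*}|^k\le5\tau_k(\kappa A\sqrt s)^k$, as required.

Otherwise $|h_{kj}|>3\tau_k$, and $|h_{kj_*}|\le|h_{kj}|+2\tau_k\le\frac53|h_{kj}|$. Thus $|\varrho_j|\ge\frac35|\varrho_{j_*}|$, and $v=z_{kj}/h_{kj}=a/\varrho_j$ satisfies $|v|\le C\sqrt s$. For $\hat v=\hat z/\hat h_{kj}$,
\[
|\hat h_{kj}|\,|\hat v-v|\le|\hat z-z_{kj}|+|v|\tau_k\le C\sqrt s\,\tau_k .
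\]
In particular $|\hat v|\le C\sqrt s$. Therefore
\[
|\hat T_{xk}-T_{xk}|=|\hat h_{kj}\hat v^k-h_{kj}v^k|\le k(C\sqrt s)^{k-1}|\hat h_{kj}||\hat v-v|+\tau_k|v|^k\le(C'\sqrt s)^k\tau_k .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Because of clipping, the exceptional event in Proposition~\ref{prop:deriv} adds at most $C/\sqrt n$ to the risk.

(i) Here $K$ is fixed and $\nu K<1$. By Propositions~\ref{prop:quad}(i) and~\ref{prop:deriv}, the error is at most $\omega_K+O(\sqrt{L^K\log n/n})=\omega_K+o(1)$ outside that event.

(ii) We have $K\le\log n/\log L\le L$, so $L^k/k!$ increases in $k\le K$. Using $\log n\le L$ and $L^K/n\le K^{-K}$, the estimation error is at most
\[
2\sum_{k=1}^{K-1}C^k\sqrt{\frac{L^k\log n}{k!\,n}}\le2KC^K\sqrt{\frac{L^K}{(K-1)!\,n}}\le e^{O(K)}K^{-K}.
\]
The quadrature error is at most $A^{2K-1}/\sqrt{(2K-1)!}=e^{O(K)}K^{-K}$. Finally, $n^{-1/2}\le K^{-K}$ because $K^{2K}\le(KL)^K\le n$. \qed

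\subsection{The Least Favorable Family}
\label{app:family}

Let $p_1=\lfloor sD^2/A^2\rfloor$, so that $s\le p_1\le p$. Take $\Sigma=I$ and $\mu_0=0$. Let $\alpha_j=A/\sqrt s$ for $j\le p_1$, and $\alpha_j=0$ otherwise. Assumption~\ref{a:overlap} holds and $\|\alpha\|_2\le D$. Under $Q$, let $Y$ be uniform on $\{-B,B\}$ and independent of $(X,M)$.

For $S\subseteq\{1,\dots,p_1\}$ with $|S|=s$, let $\theta_S$ have entries $s^{-1/2}$ on $S$ and zeros elsewhere. Then $\theta_S^\top\alpha=A$. For $f\in\cF$, define $P_{S,f}$ by
\[
\frac{dP_{S,f}}{dQ}=1+\phi_S,\qquad\phi_S(\cO)=B^{-2}Y\{f(\theta_S^\top M)-F_f(X)\}.
\]
Since $B\ge4$, we have $|\phi_S|\le1/2$. The law of $(X,M)$ is unchanged, and the outcome regression is $-F_f(0)-N(f)X+f(\theta_S^\top M)$. Thus $P_{S,f}\in\cP(D)$, its NIE is $N(f)$, and its total effect is zero. Replacing $f$ by $-f$ reverses the signs of $\phi_S$ and of the NIE. Generating $Y(x,m)$ from an independent uniform variable gives a causal model that satisfies the identification assumptions.

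Let $S$ and $S'$ be independent uniform supports, and let $\rho=|S\cap S'|/s$. By (F1),
\begin{equation}
\E_Q(\phi_S\phi_{S'})=\psi_f(\rho),\qquad\psi_f(\rho)=\frac1{2B^2}\sum_{x=0}^1\sum_{k\ge1}\frac{\lambda_{xk}^2}{k!}\rho^k .
\label{eq:psi}
\end{equation}
The function $\psi_f$ is nondecreasing and at most one on $[0,1]$. If the first $J$ endpoint derivatives vanish at both ends, then $\psi_f(\rho)\le\rho^{J+1}$. Since $s/p_1\le2A^2/D^2$, a union bound gives, for integers $t\ge1$,
\begin{equation}
\Prob(|S\cap S'|\ge t)\le\binom st\Bigl(\frac s{p_1}\Bigr)^t\le\Bigl(\frac{2eA^2s}{D^2t}\Bigr)^t .
\label{eq:tail}
\end{equation}

\begin{lemma}\label{lem:hard}
Let $L\to\infty$ and fix $\xi,\eta\in(0,1)$. Suppose that $f\in\cF$, which may depend on $n$, satisfies
\begin{equation}
\psi_f(L^{\xi-1})\le n^{-1-\eta}.
\label{eq:cond}
\end{equation}
Put $c=\xi/3$.
\begin{enumerate}
\item[(a)] Run an algorithm with at most $n^{s^c}$ queries on the exact answers under $Q$, and draw $S$ independently. With probability $1-o(1)$, all these answers are admissible under both $P_{S,f}$ and $P_{S,-f}$.
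\item[(b)] Every such algorithm, and every statistic of order at most $s^c$, has risk at least $\{1-o(1)\}|N(f)|$ over $\cP(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d=\lfloor s^{\xi/2}\rfloor$. Apply \eqref{eq:tail} with $t=\lceil sL^{\xi-1}\rceil\ge s^\xi$. Since $L\le D^2$,
\[
\Prob(\rho>L^{\xi-1})\le(2eA^2D^{-2\xi})^{s^\xi}\le\exp(-\xi s^\xi\log D)\le n^{-4d}.
\]
The last step uses $s^{\xi/2}\log D/\log n\to\infty$. This holds because $s$ and $D^2$ both diverge and one of them is at least $n^{c_0}$. Together with \eqref{eq:cond}, we obtain
\begin{equation}
\E\,\psi_f(\rho)^i\le n^{-(1+\eta)i}+n^{-4d}\le2n^{-(1+\eta)i},\qquad1\le i\le2d.
\label{eq:mom}
\end{equation}

(a) The density of $P_{S,\pm f}$ with respect to $Q$ lies in $[1/2,3/2]$. So these laws have the same square-integrable functions as $Q$, and variances under them are at least half those under $Q$. Constant queries are answered exactly. Normalize any other query so that $\E_Qq=0$ and $\E_Qq^2=1$. The answer $0$ is then admissible under both laws whenever $|\E_Q(q\phi_S)|\le(2n)^{-1/2}$. The Cauchy--Schwarz inequality in $L^2(Q^{2d})$ gives
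\[
\E_S\bigl[\{\E_Q(q\phi_S)\}^{2d}\bigr]=\bigl\langle q^{\otimes2d},\E_S\phi_S^{\otimes2d}\bigr\rangle\le\{\E\,\psi_f(\rho)^{2d}\}^{1/2}\le\sqrt2\,n^{-(1+\eta)d}.
\]
By Markov's inequality, the answer fails to be admissible with probability at most $\sqrt2(2n^{-\eta})^d$. Given the internal randomness of the algorithm, the queries in this run do not depend on $S$. Since $s^c=o(d)$, a union bound proves (a).

(b) Consider the oracle that returns $\E_Qq$ when this is admissible and the true mean otherwise. On the event in (a), the algorithm returns the same value $y$ under $P_{S,f}$ and $P_{S,-f}$. Since $\{y-N(f)\}^2+\{y+N(f)\}^2\ge2N(f)^2$, averaging over $S$ and the sign proves the claim for query algorithms.

Now let $H$ be a statistic of order at most $d$, with finite risk $\mathcal R$. Since $Q\in\cP(D)$ has zero NIE, $\E_{Q^n}H^2\le\mathcal R^2$. The mixture $\bar P_\pm=\E_SP_{S,\pm f}^n$ has density
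\[
\sum_{I\subseteq\{1,\dots,n\}}(\pm1)^{|I|}\,\E_S\prod_{i\in I}\phi_S(\cO_i)
\]
with respect to $Q^n$. Because $\E_Q\phi_S=0$, these terms are orthogonal, and those with $|I|>d$ are orthogonal to $H$. The term indexed by $I$ has squared norm $\E\,\psi_f(\rho)^{|I|}$. By \eqref{eq:mom},
\[
|\E_{\bar P_\pm}H-\E_{Q^n}H|\le\mathcal R\Bigl\{2\sum_{i=1}^d\binom nin^{-(1+\eta)i}\Bigr\}^{1/2}=o(1)\,\mathcal R .
\]
Also $|\E_{\bar P_\pm}H\mp N(f)|\le\mathcal R$. Hence $2|N(f)|\le\{2+o(1)\}\mathcal R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

(i) Let $J=\lfloor1/\nu\rfloor$, so that $\nu(J+1)>1$. Choose $\xi,\eta\in(0,1)$ with $\nu(J+1)(1-\xi)>1+\eta$. Every $f$ that is feasible in \eqref{eq:omega} satisfies $\psi_f(L^{\xi-1})\le L^{-(J+1)(1-\xi)}\le n^{-1-\eta}$. Apply Lemma~\ref{lem:hard} to feasible links with $N(f)\to\omega_J$.

(ii) Fix $\xi\in(0,1/9]$ with $6\xi<\epsilon$. Let $J=\lceil(1+6\xi)(K+1)\rceil$, let $f=f_J$ be as in Lemma~\ref{lem:link}, and put $\rho_n=L^{\xi-1}$. Since $K\le L/\log L$, we have $2J\le L$. Thus $2J\rho_n\le L^\xi$, and for $J<k\le2J$,
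\[
k!\,\rho_n^k\le(2J\rho_n)^k\le(2J\rho_n)^JL^{\xi J}.
\]
In \eqref{eq:psi}, use Lemma~\ref{lem:link} for $k\le2J$ and Parseval's identity for $k>2J$. This gives
\[
\psi_f(\rho_n)\le J(C/J)^{2J}(2J\rho_n)^JL^{\xi J}+\rho_n^{2J}\le\Bigl(\frac{C'L^{2\xi}}{JL}\Bigr)^J\le(JL)^{-(1-3\xi)J}.
\]
By the definition of $K$, $\{(K+1)L\}^{K+1}>n$, and so $(JL)^J\ge n^{1+6\xi}$. Since $(1-3\xi)(1+6\xi)\ge1+\xi$, condition \eqref{eq:cond} holds with $\eta=\xi$. By Lemmas~\ref{lem:link} and~\ref{lem:hard}, the risk is at least
\[
\{1-o(1)\}\exp(-J\log J-CJ)=\exp\bigl[-\{1+6\xi+o(1)\}K\log K\bigr],
\]
where we used $K\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}

\paragraph{Upper bound.}
Put $\varepsilon=\sqrt{s\log n/n}$. For $|S|\le2s$, the control-to-treated density ratio of $M_S$ is
\[
r_S(M)=\exp\bigl[-\alpha_S^\top\Sigma_{SS}^{-1}\{M_S-(\mu_0+\mu_1)_S/2\}\bigr].
\]
Let $N_S=\E_1[Y\{1-r_S(M)\}]$. If $S$ contains the support $S_0$ of $\theta$, then $N_S=\NIE$ by \eqref{eq:g}.

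Form $\hat r_S$ by substituting the estimates from the first half of the sample. By (F3) with $t=Cs\log n$, the means and covariances of all these subvectors have error at most $C\varepsilon$, with probability at least $1-C/n$. We also have $\|\alpha_S\|_2^2\le2\kappa A^2$. On this event, for a new treated observation, $\log r_S$ and $\log\hat r_S$ are Gaussian with bounded means and variances, and their difference has $L^4$ norm at most $C\varepsilon$. The inequality $|e^y-e^{y'}|\le|y-y'|(e^y+e^{y'})$ gives $\|\hat r_S-r_S\|_{L^2}\le C\varepsilon$.

Let $\hat N_S$ be the median of $\lceil Cs\log n\rceil$ block means of $Y\{1-\hat r_S(M)\}$ among treated units in the second half. By (F2), with probability at least $1-C/n$, we have $|\hat N_S-N_S|\le C\varepsilon$ for all $|S|\le2s$. Choose $\hat S$ with $|\hat S|\le s$ to minimize
\[
\max_{|S'|\le s}|\hat N_{S\cup S'}-\hat N_S|
\]
over $S$. At $S=S_0$ this criterion is at most $2C\varepsilon$. Hence
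\[
|\hat N_{\hat S}-\NIE|\le|\hat N_{\hat S}-\hat N_{\hat S\cup S_0}|+|\hat N_{\hat S\cup S_0}-\NIE|\le3C\varepsilon .
\]
Clipping controls the exceptional event.

\paragraph{Lower bound.}
Fix an integer $J\ge4/c_0$, so that $nD^{-J-1}\to0$. Use the family of Appendix~\ref{app:family} with link $\varepsilon f_J$, where now $\varepsilon^2=c_0s\log n/(4n)\le1$. The mixture $\bar P=\E_SP_{S,\varepsilon f_J}^n$ satisfies
\[
1+\chi^2(\bar P,Q^n)=\E\{1+\varepsilon^2\psi_{f_J}(\rho)\}^n\le\E\exp(n\varepsilon^2\rho^{J+1}).
\]
On $\{\rho\le1/D\}$ the exponent tends to zero. If $|S\cap S'|=t>s/D$, the exponent is at most $(c_0/4)\,t\log n$, and by \eqref{eq:tail} this value of $t$ has probability at most $(2eA^2/D)^t$. Since $D\ge n^{c_0/2}$, these terms contribute at most $\sum_{t\ge1}(2eA^2n^{-c_0/4})^t=o(1)$. So the total variation distance between $\bar P$ and $Q^n$ tends to zero. The NIE is $0$ under $Q$ and $\varepsilon N(f_J)$ under every component of $\bar P$. Under one of these two laws, any estimator therefore errs by at least $\varepsilon N(f_J)/2$ with probability at least $1/2-o(1)$. \qed

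\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
The bounds in Proposition~\ref{prop:deriv} increase with $L$. So Theorem~\ref{thm:upper}(ii) remains valid for smaller $L$ if $K$ is computed from $\max(L,\log n)$. If $L=(\log n)^{b+o(1)}$ with $b\ge1$, then
\[
K\sim\frac{\log n}{(b+1)\log\log n},\qquad K\log K\sim\frac{\log n}{b+1}.
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower} now give (ii) and the sufficiency in (i) and (iii).

If the condition in (i) fails, then $\log L/\log n\to\nu\in(0,1)$ along a subsequence, and Theorem~\ref{thm:lower}(i) applies there. If the condition in (i) holds but that in (iii) fails, then $L\ge(\log n)^b$ along a subsequence, for some $b>1$. Since $K$ is nonincreasing in $L$, Theorem~\ref{thm:lower}(ii) gives risk at least $n^{-1/(b+1)-o(1)}$ along it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bk}]
The map $f(v)\mapsto-f(A-v)$ preserves $\cF$ and $N(f)$, and it exchanges $F_f'(0)$ and $F_f'(1)$. For $J=1$, averaging the optimal weights with their reflection therefore gives optimal weights with $c^*_{01}=c^*_{11}=c^*/2$. We have $\hat\alpha^\top\hat\beta=(\hat T_{01}+\hat T_{11})/2$. The sparse version estimates both terms consistently because $s\le n^{1-c_0}$.
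\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
(i) The first claim follows from the proof of Theorem~\ref{thm:upper}(i). For the converse, take links as in the proof of Theorem~\ref{thm:lower}(i). By Lemma~\ref{lem:hard}(a), the interval computed from exact answers under $Q$ contains $N(f)$ with probability at least $1-\zeta-o(1)$. The same holds for $-N(f)$, and $N(f)\to\omega_K$.

(ii) Take $f=f_K$. By Lemma~\ref{lem:hard}(a), for the oracle in the proof of that lemma, the selected set agrees with probability $1-o(1)$ with a set independent of $S$. Its expected share of $S$ is at most $o(sD^2)/p_1+o(1)=o(1)$.

For maximum likelihood, suppose that $|S\setminus S'|=t$. Since $\psi_f(\rho)\le\rho\,\psi_f(1)$, we have $\E_Q(\phi_S-\phi_{S'})^2\ge2\psi_f(1)t/s$. Both densities are at most $3/2$, so their Hellinger affinity is at most $1-\psi_f(1)t/(6s)$. There are at most $(sp_1)^t$ such sets $S'$. The probability that one of them has likelihood at least that of $S$ is therefore at most
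\[
\sum_{t\ge1}(sp_1)^t\exp\{-n\psi_f(1)t/(6s)\}.
\]
This tends to zero, because $\psi_f(1)>0$ is fixed and $n/s\ge n^{c_0}$.
\end{proof}

\end{document}
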